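# Patience and Exploration in Bandit Problems with Many Risky Arms

Claude

*Autonomous unpublished manuscript*

**Key words:** comparative statics, discounting, experimentation, Gittins index, increasing convex order, patience

**JEL classification:** C61, D81, D83, D90

## Abstract

This paper studies how patience affects the allocation of time among several risky projects. The projects are independent bandit arms, and discounting is geometric. Call an arm regular if its expected reward is a time-homogeneous Markov chain whose transitions preserve increasing, convex, 1-Lipschitz functions. Examples include learning about two types from arbitrary signals, random walks, and birth–death martingales. Suppose that the transitions of some arm, Markov or not, dominate those of a regular arm in the increasing convex order. We show that if an agent prefers the dominating arm, so does every more patient agent. With any finite number of regular arms ranked in this order, a more patient agent devotes more time to the higher-ranked arms, by every date and along every sample path. Her long-run payoff is also higher, and preferences over the discount factor that guides the allocation are single-peaked. The ranking is necessary for the first result in three families of arms. Without it, patience can lower the probability of finding the best arm.

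## 1 Introduction

Does a more patient agent explore more? When one risky project competes with a safe one, the answer is yes. The problem is then one of optimal stopping, and Quah and Strulovici (2009, 2013) show that patience delays stopping for any cash-flow process. But firms, workers and laboratories usually choose among several risky projects. Patience then raises the option value of all of them, and what matters is which option value rises fastest.

This is a control problem, and Quah and Strulovici point out that control can overturn their conclusion. They warn in particular that a patient agent need not spend more time experimenting. Their positive result on time concerns a one-dimensional diffusion with controlled drift. In a bandit problem the state has many dimensions, it may jump, and the agent controls its variance.

We obtain time-based comparative statics for a nonparametric class of such problems. Say that arm $A$ has *more upside* than arm $B$ if, starting from the same expected reward, $A$'s next expected reward is larger in the increasing convex order. Thus $A$ may be riskier, more informative, or faster growing. We require $B$ to be *regular*: its expected reward is a time-homogeneous Markov chain that preserves increasing, convex, 1-Lipschitz functions. With geometric discounting we prove three results.

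First, the Gittins indices of $A$ and $B$ cross at most once as the discount factor rises, and they cross in favor of $A$ (Theorem 1). The arms may be in different states, and $A$ need not be Markov. Second, with many regular arms ranked by upside, the time given to the top $j$ arms increases with patience, for every $j$, every date and every realization (Theorem 2). Third, in the same setting, the closer a policy's discount factor is to an agent's own, on either side, the better the policy is for her. In particular, the long-run payoff increases with patience (Theorem 3).

Earlier comparisons mostly vary one thing at a time. The index of a single arm increases with the discount factor (Kelly, 1981). For fixed discounting, it increases with prior uncertainty in conjugate models (Gittins and Wang, 1992; Yao, 2006; Yu, 2011). Kelly (1981) and Russo (2021) describe the limit of extreme patience. Theorem 1 concerns the interaction between patience and uncertainty at all discount factors. Two special cases are accessible by existing methods. Two-type arms with the same pair of types are played myopically, so patience is irrelevant (Banks and Sundaram, 1992). For arms with independent increments, fluctuation theory gives formulas for the index (see Kaspi and Mandelbaum, 1995).

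Our proof uses no formula for the index. We show that a more patient agent's value function for $B$, once divided by its slope at the stopping threshold, is *more convex*. Subtracting this value function turns the comparison of $A$ with $B$ into a pure stopping problem, to which Quah and Strulovici's theorem applies.

Regularity is a real restriction. An arm with a beta or normal prior on a fixed mean is not regular, because its transitions depend on the sample size, and we make no claim about pairs of such arms. Section 3.3 shows that neither the ranking nor the convexity requirement can simply be dropped. Section 4 shows that the ranking is necessary in three families.

There are three applications. (1) The discount factor at which two ranked arms are equally attractive is essentially unique. (2) Optimal experimenters may settle on an inferior arm (Rothschild, 1974). For two-type arms with nested stakes and ranked signals, a more patient agent almost surely settles on an arm that is at least as good. (3) When a committee votes on the discount factor that will guide a ranked bandit, the median member's factor cannot be defeated.

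## 2 Choosing Between Two Arms

Throughout, monotonicity is weak unless we say otherwise, and discount factors lie in $(0,1)$.

An *arm* is a real process $\{X_t\}_{t\ge0}$ adapted to a filtration $\{F_t\}$, with $F_0$ trivial. Here $F_t$ is the information produced by the first $t$ uses of the arm, and $X_t$ is the expected reward from the next use. We assume that $E\sum_t\delta^t|X_t|<\infty$ for all $\delta$. Let

$$C(\delta,\lambda)=\sup_{\tau\ge1}E\sum_{t<\tau}\delta^t(X_t-\lambda),\tag{1}$$

where $\tau$ ranges over possibly infinite stopping times. The function $C$ is continuous in $\lambda$ and decreases at a rate of at least one. Its unique zero $G(\delta)$ is the *Gittins index*.

Suppose that an agent uses one of finitely many independent arms in each period, and that unused arms do not change. The index theorem states that it is optimal to use, at every date, an arm with the highest current index (Gittins and Jones, 1974; Mandelbaum, 1986).

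We say that *patience favors $A$ over $B$* if, for all $\delta_1<\delta_2$,

$$G_A(\delta_1)\ge(>)\ G_B(\delta_1)\quad\Longrightarrow\quad G_A(\delta_2)\ge(>)\ G_B(\delta_2).$$

The following lemma is a discrete-time form of Quah and Strulovici's value monotonicity.

**Lemma 1.** *Let $\{f_t\}$ be adapted, with $E\sum_t\delta^t|f_t|<\infty$ for all $\delta$. Then $\sup_{\tau\ge1}E\sum_{t<\tau}\delta^tf_t$ is increasing in $\delta$.*

*Proof.* Let $q=\delta_1/\delta_2<1$. Since $q^t=\sum_{n>t}(1-q)q^{n-1}$,

$$E\sum_{t<\tau}\delta_1^tf_t=\sum_{n\ge1}(1-q)q^{n-1}\,E\sum_{t<\tau\wedge n}\delta_2^tf_t .$$

The right side is an average of payoffs that are feasible under $\delta_2$. ■

It follows that patience favors any arm over a constant one. We now replace the constant arm by a risky one.

Let $\mathcal U$ be the set of increasing, convex, 1-Lipschitz functions on $\mathbb R$. For a Markov kernel $K$ on $\mathbb R$, write $Kf(x)=\int f(y)K(x,dy)$.

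**Definition.** An arm is *regular* if it is a time-homogeneous Markov chain on $\mathbb R$, satisfying our integrability assumption from every initial state, whose kernel $K$ maps $\mathcal U$ into $\mathcal U$. An arm $\{X_t\}$ has *more upside* than a regular arm with kernel $K$ if

$$E[f(X_{t+1})\mid F_t]\ge Kf(X_t)\quad\text{a.s., for all } t \text{ and all } f\in\mathcal U.\tag{2}$$

If both arms are regular, (2) holds whenever $K_Af\ge K_Bf$ for all $f\in\mathcal U$. We denote this by $K_A\succeq K_B$. The condition puts no restriction on the current states of the arms.

**Theorem 1 (Single Crossing).** *Let $B$ be a regular arm in any initial state, and let $A$ be any arm with more upside than $B$. Then patience favors $A$ over $B$.*

We first record some facts about a regular arm. Fix $\delta$ and $\lambda$. Let $C(x)$ be the value (1) from initial state $x$, and let $W(x)$ be the value when $\tau=0$ is also allowed. Then

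$$C(x)=x-\lambda+\delta KW(x),\qquad W=\max\{C,0\}.\tag{3}$$

Iterating (3) from the zero function shows that $(1-\delta)W\in\mathcal U$. Hence $C$ is convex, with slopes between $1$ and $1/(1-\delta)$. The index $G(x,\delta)$ is therefore strictly increasing and Lipschitz in $x$. If $\lambda=G(b,\delta)$, then $C$ is negative below $b$, zero at $b$, and positive above $b$.

The key step compares two agents who have the same stopping threshold. Fix $b$ and $\delta_1<\delta_2$, and set $\lambda_i=G(b,\delta_i)$. Let $C_i$ and $W_i$ be the functions in (3) for $(\delta_i,\lambda_i)$, and let $k_i\ge1$ be the right derivative of $C_i$ at $b$.

**Lemma 2.** *For a regular arm:*

*(a) the function $D=\delta_2W_2/k_2-\delta_1W_1/k_1$ is a positive multiple of an element of $\mathcal U$;*

*(b) $C_2/k_2\ge C_1/k_1$ on $\mathbb R$.*

*Proof.* For convex $f$, define

$$Mf(x)=\big[f(x)-f(b)-f'(b+)(x-b)\big]1_{x>b}.$$

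The operator $M$ is additive and positively homogeneous. It annihilates affine functions and maps $\mathcal U$ into $\mathcal U$. Put $w_0(x)=(x-b)^+$ and $w_n=(MK)^nw_0$. Each $w_n$ belongs to $\mathcal U$ and does not depend on the discount factor.

Since $C_i(b)=0$ and $W_i=C_i1_{x>b}$, equation (3) gives

$$W_i=k_iw_0+MC_i=k_iw_0+\delta_iMKW_i .$$

Iterate this identity. For $N\ge1$, the function $(1-\delta_i)(MK)^NW_i$ belongs to $\mathcal U$ and vanishes on $(-\infty,b]$, so it lies between $0$ and $w_0$. The remainder $\delta_i^N(MK)^NW_i$ thus tends to zero, and

$$\frac{W_i}{k_i}=\sum_{n\ge0}\delta_i^nw_n .\tag{4}$$

Hence $D=\sum_n(\delta_2^{n+1}-\delta_1^{n+1})w_n$, which proves (a).

By (3), $C_2/k_2-C_1/k_1$ is the sum of $KD$ and an affine function, so it is convex. Its value and its right derivative both vanish at $b$. It is therefore nonnegative. ■

*Proof of Theorem 1.* Let $b$ be the initial state of $B$, and use the notation of Lemma 2 for that arm. Let $\{X_t\}$ be arm $A$, and define

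$$f^i_t=X_t-\lambda_i+\delta_iE[W_i(X_{t+1})\mid F_t]-W_i(X_t).$$

By (3),

$$f^i_t=\delta_i\Big(E[W_i(X_{t+1})\mid F_t]-KW_i(X_t)\Big)+\min\{C_i(X_t),0\}.\tag{5}$$

The first term is nonnegative by (2). Hence $f^i_t\ge0$ whenever $X_t>b$.

Since $W_i$ is Lipschitz, all the sums below converge absolutely in expectation. For any $\tau\ge1$, telescoping gives

$$E\sum_{t<\tau}\delta_i^t(X_t-\lambda_i)=W_i(X_0)+E\sum_{t<\tau}\delta_i^tf^i_t-E\big[\delta_i^\tau W_i(X_\tau)1_{\tau<\infty}\big].$$

The last expectation is nonnegative. Replacing $\tau$ by $\inf\{t\ge\tau:X_t\le b\}$ makes it vanish and adds only nonnegative terms $f_t^i$. Taking suprema, we obtain

$$C_A(\delta_i,\lambda_i)=W_i(X_0)+\sup_{\tau\ge1}E\sum_{t<\tau}\delta_i^tf^i_t .\tag{6}$$

Next, (5) and Lemma 2(b) give

$$\frac{f^2_t}{k_2}-\frac{f^1_t}{k_1}\ \ge\ E[D(X_{t+1})\mid F_t]-KD(X_t),$$

and the right side is nonnegative by Lemma 2(a) and (2). Lemma 2(b) also gives $W_2/k_2\ge W_1/k_1$. After dividing (6) by $k_i$, the second agent therefore has a larger initial term, larger flow payoffs and a larger discount factor. By Lemma 1,

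$$\frac{C_A(\delta_2,\lambda_2)}{k_2}\ge\frac{C_A(\delta_1,\lambda_1)}{k_1}.$$

This proves the theorem, because $C_A(\delta_i,\lambda_i)$ has the sign of $G_A(\delta_i)-G_B(b,\delta_i)$. ■

## 3 Allocating Time Among Many Arms

Theorem 1 compares two agents who face the same state. Once their choices differ they face different states, which is the difficulty behind Quah and Strulovici's counterexample. We now compare whole trajectories.

A *ranked bandit* consists of independent regular arms $1,\dots,n$, in arbitrary initial states, with

$$K_1\succeq K_2\succeq\dots\succeq K_n .$$

It may also contain a constant arm, labeled $n+1$. That arm is regular, with the identity kernel, and need not be ranked against the others. By Theorem 1 and Lemma 1, patience favors arm $i$ over arm $j$ at all pairs of states whenever $i<j$.

Let $\pi_\delta$ be the optimal policy that uses an arm with the highest index at $\delta$, breaking ties toward the lowest label. We run all policies on the same realizations: after $u$ uses, arm $i$ is in state $X^i_u$, whoever uses it.

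### 3.1 Time-Based Comparative Statics

Let $N_i(t,\delta)$ be the number of times that $\pi_\delta$ uses arm $i$ in the first $t$ periods.

**Theorem 2.** *In a ranked bandit, $N_1(t,\delta)+\dots+N_j(t,\delta)$ is increasing in $\delta$, for every $j$, every $t$ and every realization.*

Call $(i,u)$ the *use* of arm $i$ made in state $X^i_u$, and let $S(t,\delta)$ be the set of the first $t$ uses made by $\pi_\delta$. Following Mandelbaum (1986) and Weber (1992), attach to each use the lowest index that its arm has reached so far:

$$\gamma_i(u,\delta)=\min_{s\le u}G_i(X^i_s,\delta)=G_i(m^i_u,\delta),\qquad\text{where } m^i_u=\min_{s\le u}X^i_s .$$

The state $m^i_u$ does not depend on $\delta$, so Theorem 1 applies to these numbers.

**Lemma 3.** *Let $\delta_1<\delta_2$. Suppose that $(i,u)\in S(t,\delta_2)\setminus S(t,\delta_1)$ and $(j,v)\in S(t,\delta_1)\setminus S(t,\delta_2)$. Then $i<j$, and*

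$$\gamma_i(u,\beta)\ge\gamma_j(v,\beta)\ \text{ for }\beta\ge\delta_2,\qquad \gamma_i(u,\beta)<\gamma_j(v,\beta)\ \text{ for }\beta\le\delta_1 .$$

*Proof.* The uses of an arm are made in order, so $i\ne j$. Fix $s\le u$. When $\pi_{\delta_2}$ made the use $(i,s)$, arm $j$ was in some state $X^j_{s'}$ with $s'\le v$. Hence

$$G_i(X^i_s,\delta_2)\ge G_j(X^j_{s'},\delta_2)\ge\gamma_j(v,\delta_2),$$

and the first inequality is strict if $j<i$. Minimizing over $s$, and then arguing in the same way for $\pi_{\delta_1}$, we find that

$$\gamma_i(u,\delta_2)\ge\gamma_j(v,\delta_2),\ \text{ strictly if } j<i,$$

$$\gamma_j(v,\delta_1)\ge\gamma_i(u,\delta_1),\ \text{ strictly if } i<j.$$

If $j<i$, these inequalities contradict the fact that patience favors arm $j$ in state $m^j_v$ over arm $i$ in state $m^i_u$. Hence $i<j$. Patience then favors $i$ over $j$, so the first inequality extends to all $\beta\ge\delta_2$ and the second to all $\beta\le\delta_1$. ■

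*Proof of Theorem 2.* Suppose that arms $1,\dots,j$ receive fewer of the first $t$ periods under $\delta_2$ than under $\delta_1<\delta_2$. Then $S(t,\delta_1)\setminus S(t,\delta_2)$ contains a use with label at most $j$. Since both sets have $t$ elements, $S(t,\delta_2)\setminus S(t,\delta_1)$ contains a use with label greater than $j$. This contradicts Lemma 3. ■

### 3.2 Value-Based Comparative Statics

Let $V(\beta,\delta)$ be the expected payoff of $\pi_\delta$ when rewards are discounted with factor $\beta$. Define the *long-run payoff* by

$$L(\delta)=\liminf_{\beta\uparrow1}\,(1-\beta)V(\beta,\delta).$$

It equals the limiting expected reward per period whenever that limit exists. Optimality says only that $V(\beta,\cdot)$ is maximized at $\beta$. The next result ranks the suboptimal policies too.

**Theorem 3 (Single-Peaked Values).** *In a ranked bandit, $V(\beta,\delta)$ is increasing in $\delta$ on $(0,\beta]$ and decreasing in $\delta$ on $[\beta,1)$. Consequently, $L(\delta)$ is increasing in $\delta$.*

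Weber (1992) shows that the optimal policy earns the expected discounted sum of the numbers $\gamma$. With regular arms, the same accounting applies to the policy of an agent with a *different* discount factor.

**Lemma 4.** *Let $(i_t,u_t)$ be the use made by $\pi_\delta$ at date $t\ge0$. For all $\beta$ and $\delta$,*

$$V(\beta,\delta)=E\sum_t\beta^t\gamma_{i_t}(u_t,\beta).$$

*Proof.* Call $u$ a *record* of arm $i$ if $X^i_u=m^i_u$. The records divide the uses of the arm into blocks. A block begins at a record, in some state $x$, and ends just before the state next falls to $x$ or below. It may be infinite. Throughout the block, $\gamma_i(\cdot,\beta)=G_i(x,\beta)$.

Once $\pi_\delta$ begins a block, it does not interrupt it. Indeed, the later states of the block exceed $x$ and so have strictly higher indices, while the other arms do not move.

For the chain started at $x$, let $\sigma=\inf\{s\ge1:X_s\le x\}$. Apply (3) with discount factor $\beta$ and $\lambda=G_i(x,\beta)$. Then $W=C$ above $x$ and $W=0$ elsewhere. Iterating (3) up to $\sigma\wedge N$ and letting $N\to\infty$ gives

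$$E_x\sum_{s<\sigma}\beta^s\big(X_s-G_i(x,\beta)\big)=C(x)=0 .$$

By independence and the Markov property, each block therefore contributes zero in expectation to $\sum_t\beta^t\big(X^{i_t}_{u_t}-\gamma_{i_t}(u_t,\beta)\big)$, conditional on the history at which it begins.

It remains to justify summing over blocks. The use $(i,u)$ is never made before date $u$. Since $G_i$ is Lipschitz in the state, $|\gamma_i(u,\beta)|$ is at most a constant times $1+\sum_{s\le u}|X^i_s|$. The series thus converges absolutely in expectation. ■

*Proof of Theorem 3.* By Lemma 4,

$$V(\beta,\delta)=(1-\beta)\sum_{t\ge1}\beta^{t-1}\,E\sum_{(i,u)\in S(t,\delta)}\gamma_i(u,\beta).$$

Let $\delta_1<\delta_2$. The sets $S(t,\delta_2)\setminus S(t,\delta_1)$ and $S(t,\delta_1)\setminus S(t,\delta_2)$ have the same size, so their elements can be paired. By Lemma 3, the inner sum is at least as large under $\delta_2$ as under $\delta_1$ if $\beta\ge\delta_2$, and at most as large if $\beta\le\delta_1$. This proves the first claim. Letting $\beta\uparrow1$ proves the second. ■

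### 3.3 Two counterexamples

*Regular arms that are not ranked.* Each of two arms is good or bad with equal probability. Arm $F$ always pays $0.9$ if good and $0$ if bad, so one use reveals its type. Arm $S$ pays $1$, except that a bad arm pays $-9$ with probability $0.1$ at each use. Its mean is thus $1$ or $0$. Both arms are regular, as shown in Section 4. Arm $F$ is more informative, while $S$ has higher stakes.

Each index is attained by using the arm until it is revealed to be bad. This gives

$$G_F(\delta)=\frac{0.9}{2-\delta},\qquad G_S(\delta)=\frac{1-0.9\delta}{2-1.9\delta}.$$

The agent begins with $S$ at $\delta=0.1$, with $F$ at $\delta=0.5$, and with $S$ again at $\delta=0.99$. At $\delta=0.1$ she almost surely ends up with a best arm, and $L(0.1)=0.725$. At $\delta=0.5$ she never leaves a good arm $F$, and $L(0.5)=0.7$. The conclusions of all three theorems fail.

*Ranked arms without convexity.* Arm $B$ moves deterministically from $x$ to $\phi(x)$. Here $\phi(x)=x$ for $x<0.01$, $\phi(x)=0.02$ on $[0.01,0.02)$, and $\phi(x)=\max\{x,1\}$ for $x\ge0.02$. Arm $A$ moves to $\max\{x,1\}$ with probability $1/3$ and to $\phi(x)$ otherwise. Both kernels preserve increasing functions, and $A$'s transitions dominate $B$'s in the first order.

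Start $A$ at $0$ and $B$ at $0.01$. Rewards never fall, so both indices are attained by never stopping:

$$G_A(\delta)=\frac{\delta}{3-2\delta},\qquad G_B(\delta)=\delta^2+0.01(1-\delta)(1+2\delta).$$

Then $G_A>G_B$ at $\delta=1/4$ and $G_A<G_B$ at $\delta=3/4$. Stochastic monotonicity therefore cannot replace regularity in Theorem 1.

## 4 Regular Arms and a Converse

*Evolving technologies.* Let $X_{t+1}=\Phi(X_t,\varepsilon_{t+1})$, with i.i.d. shocks and integrable rewards. Suppose that $\Phi$ is increasing and convex in $x$, and that $E\Phi(\cdot,\varepsilon)$ is 1-Lipschitz. For $f\in\mathcal U$, the function $Kf$ is increasing and convex, and its increments are bounded by those of $E\Phi$. The arm is therefore regular. This covers random walks, autoregressions with coefficient in $[0,1]$, and nonnegative multiplicative shocks with mean at most one. Raising $\Phi$, or adding conditionally mean-zero noise, gives more upside.

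*Birth–death martingales.* From an integer $x$, let the state move to each of $x\pm1$ with probability $a(x)\le1/2$, and stay at $x$ otherwise. Between integers, define the kernel by linear interpolation. If $d(x)=f(x+1)-f(x)$, then

$$Kf(x+1)-Kf(x)=a(x)d(x-1)+\big(1-a(x)-a(x+1)\big)d(x)+a(x+1)d(x+1).$$

For $f\in\mathcal U$ this lies in $[0,1]$. With $e(x)=d(x)-d(x-1)\ge0$, the second difference of $Kf$ at $x$ is

$$a(x-1)e(x-1)+(1-2a(x))e(x)+a(x+1)e(x+1)\ge0.$$

So the arm is regular for every function $a$. Since $Kf=f+ae$ at the integers, $a_A\ge a_B$ implies $K_A\succeq K_B$.

*Learning.* A *Bayesian arm* has an unknown mean reward $\theta$ with an integrable prior. Its uses generate signals that are i.i.d. given $\theta$, and $X_t=E[\theta\mid F_t]$. It is a *two-type arm* if $\theta\in\{l,h\}$, with $l<h$ and arbitrary signal laws $P_l$ and $P_h$. In that case $X_t$ is a Markov chain on $[l,h]$. We extend it to $\mathbb R$ by making all other states absorbing.

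**Proposition 1.** *Every two-type arm $B$ is regular. If its types are $l<h$, a Bayesian arm $A$ has more upside than $B$ in each of the following cases.*

*(a) $A$ has two types $l_A\le l$ and $h_A\ge h$, and $B$'s signal is a garbling of $A$'s (low type to low type, high to high).*

*(b) $A$'s prior puts no mass on $(l,h)$, and the signals of both arms are their rewards, drawn from one family that is indexed by its mean and has monotone likelihood ratios.*

*If $A$ is a two-type arm with $l_A\le l$ and $h_A\ge h$, then $K_A\succeq K_B$ in both cases.*

Case (b) includes Bernoulli rewards, Poisson rewards, and normal rewards with a common variance.

*Proof.* Let $f_c(x)=(x-c)^+$. Every $f\in\mathcal U$ can be written as

$$f(x)=f(0)+\alpha x+\int\big(f_c(x)-f_c(0)\big)\nu(dc),$$

where $\alpha\ge0$, $\nu$ is a positive measure, and $\alpha+\nu(\mathbb R)\le1$. Posterior means are martingales, so it suffices to consider the functions $f_c$.

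If $c\notin(l,h)$, then $K_Bf_c=f_c$. For $c\in(l,h)$, put $w(x)=(x-l)(h-c)/(h-l)$. Bayes' rule gives

$$K_Bf_c(x)=\max_Z\Big\{w(x)P_h(Z)-\big(w(x)-x+c\big)P_l(Z)\Big\},\tag{7}$$

where $Z$ ranges over sets of signals. The formula also holds outside $[l,h]$, where the maximizer is the empty set or the whole space. Each expression in braces is affine in $x$, with slope

$$\frac{(h-c)P_h(Z)+(c-l)P_l(Z)}{h-l}\in[0,1].$$

Hence $K_Bf_c\in\mathcal U$, and $B$ is regular.

Now let $A$ have posterior mean $X_t=x$. If $x$ or $c$ lies outside $(l,h)$, then $K_Bf_c(x)=f_c(x)$, and (2) is Jensen's inequality. Otherwise, (7) is attained by a likelihood ratio test $Z$, which satisfies $P_h(Z)\ge P_l(Z)$.

There is a function $\varphi\in[0,1]$ of $A$'s next signal whose mean is at least $P_h(Z)$ when $\theta\ge h$, and at most $P_l(Z)$ when $\theta\le l$. In case (a), take the probability that the garbled signal falls in $Z$. In case (b), $Z$ can be chosen to be an upper half-line, and we take $\varphi=1_Z$. Writing $w_A=E[f_c(\theta)\mid F_t]$, we obtain

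$$E[f_c(X_{t+1})\mid F_t]\ge E[(\theta-c)\varphi\mid F_t]\ge w_AP_h(Z)-(w_A-x+c)P_l(Z).$$

Outside $(l,h)$, the function $f_c$ lies above the affine function $w$. Hence $w_A\ge w(x)$. Since $P_h(Z)\ge P_l(Z)$, the right side is at least $K_Bf_c(x)$.

For a two-type arm $A$, this argument applies from every state in $[l_A,h_A]$, and both kernels are the identity elsewhere. This gives the last claim. ■

We turn to necessity. For a regular arm, let $\kappa(x)=\int(y-x)^+K(x,dy)$.

**Proposition 2.** *Let $A$ and $B$ be regular. If patience favors $A$ over $B$ at all pairs of initial states in $\mathbb R$, then $\kappa_A\ge\kappa_B$.*

*Proof.* Take $\lambda=G(x,\delta)$ in (3). Then $G(x,\delta)-x=\delta KW(x)$, and $(y-x)^+\le W(y)\le(y-x)^+/(1-\delta)$. Therefore

$$\delta\kappa(x)\le G(x,\delta)-x\le\frac{\delta\kappa(x)}{1-\delta}.$$

If $\kappa_A(x)<\kappa_B(x)$, then $G_A(x,\delta_2)<G_B(x,\delta_2)$ for some small $\delta_2$. By continuity, $G_A(x',\delta_2)<G_B(x,\delta_2)$ for some $x'>x$. As $\delta_1\to0$, these two indices tend to $x'$ and $x$, so the inequality is reversed at some $\delta_1<\delta_2$. ■

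**Corollary 1.** *In each of the following families, patience favors $A$ over $B$ at all pairs of initial states in $\mathbb R$ if and only if $K_A\succeq K_B$.*

1. *Birth–death martingales. The condition is $a_A\ge a_B$.*
2. *Arms $X_{t+1}=\mu(X_t)+\varepsilon_{t+1}$, with $\mu\in\mathcal U$ and a common integrable noise law of full support. The condition is $\mu_A\ge\mu_B$.*
3. *Two-type arms with rewards from a common family as in Proposition 1(b). The condition is $[l_B,h_B]\subset[l_A,h_A]$.*

*Proof.* Each stated condition implies $K_A\succeq K_B$, so that Theorem 1 applies. Conversely, by Proposition 2 it suffices to derive each condition from $\kappa_A\ge\kappa_B$. In the first family, $\kappa=a$ at the integers. In the second, $\kappa(x)=E(\mu(x)-x+\varepsilon)^+$ is strictly increasing in $\mu(x)$. In the third, $\kappa$ is positive exactly on $(l,h)$. ■

## 5 Applications

### 5.1 Crossover Rates

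Quah and Strulovici show that a project that can be abandoned has an essentially unique internal rate of return. The corresponding object for two projects competing for an agent's time is the discount factor at which their priority changes. The first example of Section 3.3 has more than one.

**Corollary 2.** *Under the assumptions of Theorem 1, the set $\{\delta:G_A(\delta)=G_B(\delta)\}$ is an interval, possibly empty. In a ranked bandit, so is the set of $\delta$ for which $\pi_\delta$ generates a given history of states and choices.*

*Proof.* Each weak or strict inequality between two of the indices holds on an upper or a lower interval of discount factors. Both sets are intersections of such intervals. ■

Thus, in a ranked bandit, each observed choice gives bounds on the agent's discount factor.

### 5.2 Finding the Best Arm

For two-type arms, the long-run comparison of Theorem 3 holds realization by realization.

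**Corollary 3.** *Consider $n$ independent two-type arms with informative signals and*

$$l_1<\dots<l_n<h_n<\dots<h_1 .$$

*Suppose that each arm's signal is a garbling of the preceding arm's, or that rewards come from a common family as in Proposition 1(b). For any priors, $\pi_\delta$ almost surely settles on a single arm $i(\delta)$. If $\delta_1<\delta_2$, then $\theta_{i(\delta_2)}\ge\theta_{i(\delta_1)}$ almost surely. In particular, the probability of settling on the best arm is increasing in $\delta$.*

*Proof.* The bandit is ranked by Proposition 1. If arm $i$ is used infinitely often, its state converges almost surely to $\theta_i$. So does its index, because the index is continuous and $\theta_i$ is absorbing. The $\theta_i$ are distinct, so only one arm is used infinitely often.

Letting $t\to\infty$ in Theorem 2 gives $i(\delta_2)\le i(\delta_1)$. Suppose that $i=i(\delta_2)<j=i(\delta_1)$. The index of arm $j$ never falls below $l_j$, and $\pi_{\delta_2}$ settles on arm $i$, so $\theta_i\ge l_j>l_i$. Hence $\theta_i=h_i>\theta_j$. ■

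### 5.3 Voting on the Discount Factor

When agents differ in their discount factors, majority preference over payoff streams can be intransitive (Jackson and Yariv, 2015). Suppose instead that a committee shares the rewards of a ranked bandit and votes once on which policy $\pi_\delta$ to follow. Theorem 3 allows us to apply the median voter argument of Black (1948).

**Corollary 4.** *Suppose that the committee has an odd number of members, with median discount factor $\delta_m$. For every $\delta$, a majority weakly prefers $\pi_{\delta_m}$ to $\pi_\delta$.*

*Proof.* If $\delta>\delta_m$, Theorem 3 gives $V(\beta,\delta_m)\ge V(\beta,\delta)$ for every member with $\beta\le\delta_m$. If $\delta<\delta_m$, it gives the same inequality for every member with $\beta\ge\delta_m$. Each group is a majority. ■
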